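# MINIMAL PENALTY AND STABILITY LIMIT FOR HERMITE ESTIMATION IN THE NOISY CONVOLUTION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $y(x_k)=h(x_k)+\varepsilon_k$, $h=f\star g$, observed at $2n$ equispaced points of $[-T,T]$. The rates obtained by Sacko (2022) for the integrated risk of Hermite estimators assume that the norm $\Lambda_d$ of the inverse Gram matrix of dimension $d$ is bounded. We determine when this holds and what happens when it fails. Given $\lambda>1$, the largest $d$ such that $\Lambda_d\le\lambda$ for some $T$ is $\pi n/2+c(\lambda)n^{1/3}+o(n^{1/3})$, where $c(\lambda)$ is given by an Airy operator. For all $T$ and $d\le 2n$, $\log\Lambda_d$ equals an explicit quantity $J_d$ up to $O(\log n+|\log T|+T^2/n)$. We deduce the exact minimal penalty for the $\mathbb L^2(\mathbb R)$-risk of the adaptive estimator of $h$, assuming Gaussian errors, $\sqrt{\log n}\ll T\lesssim\sqrt n$ and an oracle risk of order $o(T^3/n)$. The critical constant, which is 1 for the empirical norm, becomes the root $\kappa\ge1$ of $\kappa-1-\log\kappa=2J_{d_{\max}}/d_{\max}$. A fixed factor above it, an oracle inequality holds although $\Lambda_d$ may be unbounded. A fixed factor below it, and for $\kappa>1$, the risk is exponentially large, and we compute the exponent.

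**Key words:** Convolution model; Hermite basis; Lower bound; Minimal penalty; Constrained equilibrium measure

**AMS Classification:** 62G08 - 41A10 - 31A15

## 1. Introduction

Let $g$ be a known kernel and $f$ an unknown function on $\mathbb R$. We observe
$$y(x_k)=h(x_k)+\varepsilon_k,\qquad h=f\star g\in\mathbb L^2(\mathbb R),\qquad x_k=kT/n,\quad k=-n,\dots,n-1,\tag{1}$$
with i.i.d. centered errors of variance $\sigma_\varepsilon^2>0$. Sacko (2022) estimates $h$ by its least squares fit $\widehat h_d$ in the span $S_d$ of the first $d$ Hermite functions, and then deconvolves $\widehat h_d$. Least squares control the empirical norm $\|t\|_n^2=(T/n)\sum_k t(x_k)^2$, whereas deconvolution needs the norm $\|\cdot\|$ of $\mathbb L^2(\mathbb R)$. The cost of passing from one to the other is
$$\Lambda_d=\max_{t\in S_d\setminus\{0\}}\frac{\|t\|^2}{\|t\|_n^2}=\lambda_{\max}(\Psi_d^{-1}),\tag{2}$$
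where $\Psi_d$ is the empirical Gram matrix of the basis. The rates and oracle inequalities of that paper for the integrated risk rest on the following assumption.

(**A0**) $\Lambda_d\le\lambda$ for a constant $\lambda$ and all the dimensions $d$ in use.

In particular, Theorem 2.3 of Sacko (2022) gives, under (**A0**) and for every $\kappa>1$, an $\mathbb L^2(\mathbb R)$ oracle inequality for the rule
$$\widehat d=\arg\min_{1\le d\le d_{\max}}\Big\{\|y-\widehat h_d\|_n^2+\kappa\,\sigma_\varepsilon^2\frac{Td}{n}\Big\}.\tag{3}$$
We ask how far these results can be extended: for which $(n,T,d)$ does (**A0**) hold, and for which $\kappa$ can it be dropped?

The known sufficient conditions for (**A0**) are not sharp. The bound in Lemma B.1 of Sacko (2022) tends to zero only if $d=o(n^{12/29})$. For $T=\sqrt{\pi n}$, Somma (2016) proves near orthonormality when $d\le cn$, for some constant $c$; see Fact 4 in Jain et al. (2025), and Mhaskar (2016) for related quadrature formulas. For continuous observation on a fixed interval, the order $e^{d\log d}$ appears in Beauchard et al. (2021).

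The growth of polynomials that are bounded on a grid was studied by Coppersmith and Rivlin (1992). The constrained equilibrium measures that we use were introduced for discrete extremal polynomials by Rakhmanov (1996) and Dragnev and Saff (1997). Shah and Urschel (2026) express the conditioning of Vandermonde-like matrices through the range of a logarithmic potential, and our formula has this form when $d=2n$. For a Gaussian weight on an infinite lattice, the critical mesh and the equilibrium measure are due to Douglas and Kazakov (1993); see Liechty and Wang (2016) for a rigorous analysis of the orthogonal polynomials. The reflection operator in our proof of Theorem 2.1, and its Airy limit, occur in the work of Nguyen and Remenik (2017) on Brownian bridges.

Concerning model selection, the critical value of $\kappa$ for the empirical norm is 1 (Baraud (2000), Birgé and Massart (2007)). For an integrated norm, one usually discards the unstable models or truncates the estimator (Cohen et al. (2013), Comte and Genon-Catalot (2020)). The description of $\widehat d$ by a random walk, which we use, goes back to Shibata (1976) and Woodroofe (1982). To our knowledge, neither the exact behaviour of $\Lambda_d$ nor the critical penalty for the integrated risk was known.

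We first find the range of validity of (**A0**) to second order. Whatever the window, it covers asymptotically at most a fraction $\pi/4$ of the $2n$ available dimensions. We then compute $\Lambda_d$ up to a power of $n$, uniformly in $d\le2n$ and $1\le T\lesssim\sqrt n$.

Our main result identifies the critical constant $\kappa_n^*$ in (3), for Gaussian errors, $\sqrt{\log n}\ll T\lesssim\sqrt n$ and an oracle risk of order $o(T^3/n)$. It comes from the balance between the small probability of selecting an unstable model and the large variance of that model. For $d_{\max}=n$ and $T=o(\sqrt n)$ we find $\kappa_n^*\sim2\log(n/T^2)$, so every fixed $\kappa>1$ fails. For $d_{\max}=2n$, Mallows' choice $\kappa=2$ fails for all these windows.

Section 2 studies $\Lambda_d$. Section 3 contains the lower bounds, the minimal penalty and a consequence for the estimation of $f$. The proofs are in Section 4. Technical lemmas and the known results that we use are in the Appendix.

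## 2. Stability of the Hermite regression estimator

**2.1. Notations.** Let $(\varphi_j)_{j\ge0}$ be the orthonormal Hermite functions, so that $S_d=\{P(x)e^{-x^2/2}:\deg P<d\}$ and $\Psi_d=(\langle\varphi_j,\varphi_l\rangle_n)_{0\le j,l<d}$. With $t^*(u)=\int e^{iux}t(x)dx$, we have $\varphi_j^*=\sqrt{2\pi}\,i^j\varphi_j$. The quantity $\Lambda_d$ is finite for $d\le2n$ and nondecreasing in $d$. The window $T$ may depend on $n$. The mesh and the Nyquist frequency are
$$\delta=T/n,\qquad \Omega=\pi/\delta,\qquad\text{so that } T\Omega=\pi n.\tag{4}$$
The letters $c,C$ denote positive constants which may change from line to line.

**2.2. Range of validity of (A0).** Let $B_u$ be the operator on $\mathbb L^2(\mathbb R^+)$ with kernel $\mathrm{Ai}(u+y+y')$, and let $\beta(u)$ be its norm. The function $\beta$ is continuous and decreases strictly from $\beta(-\infty)=1$ to $\beta(+\infty)=0$ (see Appendix B). Set $\epsilon_d=2^{-1/2}d^{-1/6}$.

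**Theorem 2.1.** *Consider a sequence of triples $(n,T,d)$ with $d\le2n$ and $d\to\infty$, such that*
$$u_d:=\frac{T-\sqrt{2d}}{\epsilon_d}\to u,\qquad v_d:=\frac{\Omega-\sqrt{2d}}{\epsilon_d}\to v,\qquad u,v\in[-\infty,+\infty].$$
*Then*
$$1/\Lambda_d\longrightarrow1-\max\{\beta(u)^2,\ \beta(2^{2/3}v)\}.\tag{5}$$

The first term in the maximum is the effect of truncation to $[-T,T]$, and the second is the effect of aliasing. Thus, as $d\to\infty$, $\Lambda_d$ stays bounded if and only if $\min(T,\Omega)\ge\sqrt{2d}-O(d^{-1/6})$. In particular, (**A0**) cannot hold for fixed $T$ and unbounded $d$.

**Corollary 2.2.** *Fix $\lambda>1$ and define $u_\lambda,v_\lambda$ by $\beta(u_\lambda)^2=\beta(2^{2/3}v_\lambda)=1-1/\lambda$. The largest $d$ such that $\Lambda_d\le\lambda$ for some $T>0$ is*
$$\frac{\pi n}2-\frac{u_\lambda+v_\lambda}{2}\Big(\frac{\pi n}{2}\Big)^{1/3}+o(n^{1/3}).$$

**Remark 1.** For $T=\sqrt{2d-1}$, $d\to\infty$ and $d=o(n)$, we get $1/\Lambda_d\to1-\beta(0)^2<1$. So $\Psi_d-I_d$ does not tend to zero, and Lemma B.1 of Sacko (2022) does not hold at this endpoint. This agrees with Table 4 of that paper, where the computed norms level off.

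**2.3. Order of $\Lambda_d$.** Let $T,\Omega,d$ be positive real numbers with $d\le2T\Omega/\pi$. Let $\bar\nu$ be the measure with density $\Omega/\pi$ on $[-T,T]$. We call $\nu$ *admissible* if $0\le\nu\le\bar\nu$ and $\nu(\mathbb R)=d$. Set
$$V_\nu(x)=\frac{x^2}2-\int\log|x-y|\,d\nu(y),\qquad F_\nu=\max_{\operatorname{supp}\nu}V_\nu,$$
$$J(T,\Omega,d)=2\inf_{\nu\text{ admissible}}\Big(F_\nu-\min_{\mathbb R}V_\nu\Big).\tag{6}$$
By definition, $J$ is nonincreasing in $T$ and in $\Omega$. A dilation gives
$$J(T,\Omega,d)/d=J(T/\sqrt d,\ \Omega/\sqrt d,\ 1),\tag{7}$$
so that $J/d$ is nondecreasing in $d$. We write $J_d=J(T,\Omega,d)$.

**Theorem 2.3.** *There is a numerical constant $C$ such that, for all $n\ge2$, $T>0$ and $1\le d\le2n$,*
$$|\log\Lambda_d-J_d|\le C\mathcal E,\qquad \mathcal E:=\log n+|\log T|+T^2/n.\tag{8}$$

**2.4. Computation of $J_d$.** Put $w=2\Omega/\pi$. If $d=wT$, the only admissible measure is $\bar\nu$. For the other cases, consider triples $0\le p<q\le\bar q\le T$ with $\bar q\in\{q,T\}$. Set $S=(0,p)\cup(q,\bar q)$ and
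$$r(z)=\sqrt{(z^2-p^2)(z^2-q^2)}.$$
We take the branch that is analytic off $\pm[p,q]$ and equivalent to $z^2$ at infinity. It is negative on $(-p,p)$. We require
$$w\int_{\bar q}^\infty\frac{dt}{r(t)}\ge1,\quad\text{with equality if }p>0,\tag{9}$$
$$\frac{p^2+q^2}2+w\int_S\frac{t^2\,dt}{r(t)}=d,\tag{10}$$
and we define, for $\operatorname{Im}z>0$,
$$G(z)=-\frac{r(z)}z\Big[1+w\int_S\frac{t^2\,dt}{r(t)(t^2-z^2)}\Big].\tag{11}$$
On the real line, $G$ denotes the boundary value from above.

**Proposition 2.4.** *If $d<wT$, a triple satisfying (9) and (10) exists. For any such triple,*
$$J_d=2\max_{x\ge0}\int_q^x\operatorname{Re}G(y)\,dy.\tag{12}$$

Let $\mathbf K,\mathbf E$ be the complete elliptic integrals of modulus $k$.

**Corollary 2.5.**

*(i) $J_d=0$ if and only if $2d\le\min(T,\Omega)^2$.*

*(ii) If $T^2<2d$ and $\tau=\sqrt{1-T^4/(4d^2)}$, then*
$$d\log\frac{4d}{eT^2}\le d(\operatorname{artanh}\tau-\tau)\le J_d\le d\log\frac d{T^2}+6d.$$

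*(iii) If $\Omega^2<2d$, define $k\in(0,1)$ by $\mathbf K\,(2\mathbf E-(1-k^2)\mathbf K)=\pi^2d/(2\Omega^2)$, and set $q=w\mathbf K$. Then*
$$J_d\ge d\log\frac{1+k}{1-k}-kq^2>0,$$
*and the first inequality is an equality when $T\ge q$.*

*(iv) For each $\eta>0$ there is $c>0$ such that, for $n$ large, $\Lambda_d\ge e^{cd}$ for all $T>0$ and all $(1+\eta)\pi n/2\le d\le2n$.*

## 3. Lower bounds and minimal penalty

Throughout this section we assume:

(**B1**) The errors are Gaussian, and $\sigma_\varepsilon$ does not depend on $n$.

Set $\sigma_n^2=\sigma_\varepsilon^2T/n$, and let $h_d$ be the orthogonal projection of $h$ on $S_d$ in $\mathbb L^2(\mathbb R)$. For $d_{\max}\le2n$, the oracle risk is
$$\mathcal R_n(h)=\min_{1\le d\le d_{\max}}\big(\|h-h_d\|^2+\|h-h_d\|_n^2+\sigma_n^2d\big).$$
Up to constants, this is the right-hand side of inequality (20) in Sacko (2022).

**3.1. A lower bound for all estimators.** The following classical fact shows that the growth of $\Lambda_d$ is not specific to least squares.

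**Proposition 3.1.** *Under (**B1**), for $d\le2n$,*
$$\inf_{\widetilde h}\sup_{h\in S_d}\mathbb E\|\widetilde h-h\|^2=\sigma_n^2\operatorname{tr}(\Psi_d^{-1})\ge\sigma_n^2\Lambda_d.$$

Hence, if any estimator has risk at most $C_n\mathcal R_n(h)$ for all $h$, then $C_n\ge\Lambda_{d_{\max}}/d_{\max}$. When $(1+\eta)\pi n/2\le d_{\max}\le 2n$, this constant is exponential in $n$ for every window. An oracle inequality without (**A0**) therefore needs a restriction on $h$.

**3.2. Minimal penalty for the adaptive estimator of $h$.** We consider the following assumptions.

(**B2**) $T^2/\log n\to\infty$ and $T=O(\sqrt n)$.

(**B3**) $\mathcal R_n(h)=o(T^3/n)$.

Under (**B2**), the stable dimensions go up to order $T^2$. Assumption (**B3**) places the oracle dimension well inside this range, while the collection of models may extend far beyond it. If $T\gg n^{1/3}$, it holds as soon as $\|h\|_n$ is bounded. Smooth functions allow smaller windows (see Corollary 3.5).

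Let $\psi(\kappa)=(\kappa-1-\log\kappa)/2$, and define $\kappa_n^*\ge1$ by
$$\psi(\kappa_n^*)=J_{d_{\max}}/d_{\max}.\tag{13}$$
This number depends only on $n$, $T$ and $d_{\max}$.

**Theorem 3.2.** *Let (**B1**) to (**B3**) hold, and fix $\eta>0$. Let $\widehat d$ be given by (3), where $\kappa$ and $d_{\max}\le2n$ may depend on $n$.*

*(i) If $\kappa\ge(1+\eta)\kappa_n^*$, then for $n$ large*
$$\mathbb E\|\widehat h_{\widehat d}-h\|^2\le C\kappa\,\mathcal R_n(h),$$
*where $C$ depends only on $\eta$.*

*(ii) If $1<\kappa\le\kappa_n^*/(1+\eta)$, then $d_{\max}/\log n\to\infty$ and*
$$\log\mathbb E\|\widehat h_{\widehat d}-h\|^2\sim d_{\max}\big(\psi(\kappa_n^*)-\psi(\kappa)\big).$$
*The right-hand side is at least $c\,d_{\max}$, where $c>0$ depends only on $\eta$.*

Part (ii) is not a worst-case statement. It applies to each $h$ satisfying (**B3**), including $h=0$. When $\kappa$ stays away from 1, the large risk comes from an event of exponentially small probability, so a simulation can easily miss it. The proofs use the Gaussian law, and the boundary case $\kappa\sim\kappa_n^*$ is not covered.

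**Proposition 3.3.** *The critical constant behaves as in Table 1.*

| $d_{\max}$ | Window | $\kappa_n^*$ |
|---|---|---|
| $n$ | $T=o(\sqrt n)$ | $\sim2\log(n/T^2)$ |
| $n$ | $T=t\sqrt n$, $t\in[\sqrt2,\pi/\sqrt2]$ | $1$ |
| $n$ | $T=t\sqrt n$, any other $t>0$ | a constant $>1$ |
| $2n$ | any $T$ | $>2.2$ |

TABLE 1. Critical constant in specific cases.

The fixed window of Sacko (2022) is not covered by (**B2**), but the lower bound extends to it.

**Proposition 3.4.** *Let (**B1**) hold, with $T$ fixed, $d_{\max}=n$ and $h$ bounded. If $1<\kappa\le(2-\eta)\log n$ for a fixed $\eta>0$, then for $n$ large*
$$\mathbb E\|\widehat h_{\widehat d}-h\|^2\ge\exp\big(\eta\, n\log(n)/3\big).$$

**3.3. Consequence for the estimation of $f$.** We take an ordinary smooth kernel, as in Sacko (2022):

(**A3**) $c_1'(1+u^2)^\gamma\le|g^*(u)|^{-2}\le c_1(1+u^2)^\gamma$ for all $u$, with $\gamma\ge0$ and $c_1\ge c_1'>0$.

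The Fourier-Hermite estimator is defined by $\widehat f_{(d)}^{\,*}=\widehat h_d^*/g^*$. The Sobolev-Hermite ball is $W_H^\alpha(L)=\{t:\sum_jj^\alpha\langle t,\varphi_j\rangle^2\le L\}$.

**Corollary 3.5.** *Let (**A3**) and (**B1**) hold, and let $h\in W_H^{s+\gamma}(L)$ with $s>0$ and $s+\gamma\ge1$. Take $d_{\max}=n$ and $T=tn^\omega$, where $t>0$ and $1/(2s+2\gamma+3)<\omega\le1/2$. Take $\kappa=a\kappa_n^*>1$ with $a$ fixed. Then (**B3**) holds and, for $n$ large,*
$$\mathbb E\|\widehat f_{(\widehat d)}-f\|^2\le C\Big(\frac{\kappa T}n\Big)^{\frac s{s+\gamma+1}}\ \text{ if }a>1,\qquad\quad \mathbb E\|\widehat f_{(\widehat d)}-f\|^2\ge e^{cn}\ \text{ if }a<1.$$

For the given window, the estimator does not use $s$ or $L$, and (**A0**) is not assumed.

## 4. Proofs

### 4.1. Proofs of Section 2

For $y>0$, set $j(y)=d-1-\lfloor d^{1/3}y\rfloor$. With $\varphi_j=0$ for $j<0$, define
$$A_d(x,y)=2^{-1/4}d^{1/12}\varphi_{j(y)}(\sqrt{2d}+\epsilon_dx).$$
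We call an admissible measure $\mu$ an *equilibrium measure* if $V_\mu\ge F_\mu$ on $\operatorname{supp}(\bar\nu-\mu)$. The next three lemmas are proved in Appendix A.

**Lemma 4.1.** *As $d\to\infty$, $A_d(x,y)\to\mathrm{Ai}(x+y)$ uniformly on bounded sets. For $d$ large, $|A_d(x,y)|\le Ce^{-x-y}$ for all $x\ge-d^{2/3}/2$ and $y>0$.*

**Lemma 4.2.** *If $d\ge2$ and $m=\min(T,\Omega)\le\sqrt d$, then $\Lambda_d\ge c\,d^{-5/2}\,d!\,m^{1-2d}$.*

**Lemma 4.3.** *Let a triple satisfy (9), and let $d$ be defined by (10). There is an even equilibrium measure $\mu$ of mass $d$, equal to $\bar\nu$ on $S\cup(-S)$, such that*
$$F_\mu-V_\mu(x)=\int_q^x\operatorname{Re}G(y)\,dy\qquad(x\ge0).$$
*Moreover, $\operatorname{Re}G$ is negative on $(0,p)$, zero on $(p,q)$ and positive on $(q,\bar q)$. If $\bar q=q$, it is negative on $(q,\infty)$.*

***Proof of Theorem 2.1.*** In the first three steps we assume $u,v>-\infty$.

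*Step 1: decomposition.* Define $d\times d$ matrices by
$$E^+_{jl}=\delta\sum_{k\ge n}(\varphi_j\varphi_l)(k\delta),\quad E^-_{jl}=\delta\sum_{k>n}(\varphi_j\varphi_l)(k\delta),\quad M_{jl}(X)=\int\varphi_j(X+t)\varphi_l(X-t)\,dt,$$
and $M=\sum_{m\ge1}M(m\Omega)$. Since $(\varphi_j\varphi_l)^*=i^{j+l}\varphi_j\star\varphi_l$, the Poisson formula gives
$$(\Psi_d-I_d)_{jl}=2\cos\frac{\pi(j+l)}2\,M_{jl}-E^+_{jl}-(-1)^{j+l}E^-_{jl}.$$
Let $e_1,\dots,e_4$ be the multiplications by $1$, $(-1)^j$, $\sqrt2\cos(\pi j/2)$ and $\sqrt2\sin(\pi j/2)$. Then
$$\Psi_d-I_d=-e_1E^+e_1-e_2E^-e_2+e_3Me_3-e_4Me_4.\tag{14}$$

*Step 2: limits.* Identify a matrix $N$ with the operator on $\mathbb L^2(\mathbb R^+)$ whose kernel is $d^{1/3}N_{j(y)j(y')}$, taken to be zero when an index is negative. This preserves the nonzero eigenvalues. The kernel of $E^+$ is
$$\frac\delta{\epsilon_d}\sum_{k\ge0}A_d(u_d+k\delta/\epsilon_d,\,y)\,A_d(u_d+k\delta/\epsilon_d,\,y').$$
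Since $v>-\infty$, we have $\delta/\epsilon_d=O(d^{-1/3})$. By Lemma 4.1 and dominated convergence, $E^+\to B_u^2$ in Hilbert-Schmidt norm, with $B_{+\infty}=0$. The same holds for $E^-$.

The kernel of $M(\sqrt{2d}+\epsilon_dz)$ is $\int A_d(z+x,y)A_d(z-x,y')\,dx$. Let $z$ be bounded below and $x_0\ge0$. By Bessel's inequality in the variable $y'$, the part $x>x_0$ of this integral has squared Hilbert-Schmidt norm at most
$$\int_0^\infty\!\!\int_{x_0}^\infty A_d(z+x,y)^2\,dx\,dy\le Ce^{-2(z+x_0)}.$$
The part $x<-x_0$ is its transpose. By the isometry recalled in Appendix B, the same bound holds with $\mathrm{Ai}(x+y)$ in place of $A_d(x,y)$.

Taking $x_0=0$ shows that $\sum_{m\ge2}M(m\Omega)\to0$, because $m\Omega$ corresponds to $z=v_d+(m-1)\Omega/\epsilon_d$. It also shows that $M\to0$ if $v=+\infty$. If $v$ is finite, we apply dominated convergence on $|x|\le x_0$ and then let $x_0\to\infty$. By (24), $M$ converges to the operator $C_v$ with kernel $2^{-1/3}\mathrm{Ai}(2^{-1/3}(2v+y+y'))$. A dilation shows that $C_v$ is unitarily equivalent to $B_{2^{2/3}v}$. We put $C_{+\infty}=0$.

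*Step 3: spectrum.* As a function of $y$, the product $e_ae_b$ is bounded and $4d^{-1/3}$-periodic, with mean $\mathbb 1_{a=b}$. Hence
$$\langle e_a\phi,e_b\phi'\rangle\to\mathbb 1_{a=b}\langle\phi,\phi'\rangle\qquad\text{for all }\phi,\phi'\in\mathbb L^2(\mathbb R^+).$$
Approximate the compact self-adjoint operators $B_u^2$ and $C_v$ by finite spectral sums. Their eigenvectors, multiplied by the $e_a$, form an asymptotically orthonormal family. So the bottom of the spectrum of the operator (14) converges to that of
$$(-B_u^2)\oplus(-B_u^2)\oplus C_v\oplus(-C_v),$$
which is $-\max\{\beta(u)^2,\beta(2^{2/3}v)\}$. This gives (5) when the limit is negative. If $u=v=+\infty$, then (14) tends to zero in norm, and (5) holds again.

*Step 4: $\min(u,v)=-\infty$.* Let $m=\min(T,\Omega)$. Along a subsequence where $m$ is bounded, $\Lambda_d\to\infty$ by Lemma 4.2. Suppose now that $m\to\infty$. Fix $x<0$ and set $d'=\lfloor m^2/2-x(m^2/2)^{1/3}\rfloor$. Then $(m-\sqrt{2d'})/\epsilon_{d'}\to x$, and $d'\le d$ eventually. The case already proved, applied to $d'$ along subsequences, gives
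$$\limsup1/\Lambda_d\le\limsup1/\Lambda_{d'}\le1-\min\{\beta(x)^2,\beta(2^{2/3}x)\}.$$
It remains to let $x\to-\infty$. □

***Proof of Corollary 2.2.*** By (4),
$$\pi n=(\sqrt{2d}+\epsilon_du_d)(\sqrt{2d}+\epsilon_dv_d),\qquad\text{where }\epsilon_d\sqrt{2d}=d^{1/3}.$$
For $\eta>0$, take $d=\lfloor\pi n/2-\frac12(u_\lambda+v_\lambda+2\eta)(\pi n/2)^{1/3}\rfloor$, and choose $T$ so that $u_d=u_\lambda+\eta$. Then $v_d\to v_\lambda+\eta$, and $\Lambda_d<\lambda$ eventually by (5).

Conversely, suppose that $\Lambda_d\le\lambda$ and $d\to\infty$. Applying (5) along subsequences gives $\liminf u_d\ge u_\lambda$ and $\liminf v_d\ge v_\lambda$. Therefore $\pi n\ge2d+(u_\lambda+v_\lambda-o(1))d^{1/3}$. □

We prove Proposition 2.4 next, because Theorem 2.3 needs the existence of an equilibrium measure.

***Proof of Proposition 2.4.*** *Existence.* The left-hand side of (9) is continuous, with values in $(0,\infty]$, and strictly increasing in $p\in[0,q]$. Let $p(q,\bar q)$ be the smallest $p$ at which it is at least 1, and put $p(q,\bar q)=q$ if there is none. This function is continuous, and (9) holds whenever $p(q,\bar q)<q$.

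Let $q=\bar q$ increase from 0 to $T$. Then keep $\bar q=T$ and decrease $q$ until $q-p$ first reaches 0, which happens at the latest at $q=0$. On the first leg $p<q$, since the integral diverges when $p=q=\bar q$.

The left-hand side of (10) is continuous along this path. It equals $q^2/2$ at the beginning, where $p=0$. On the second leg it is the mass of the measure of Lemma 4.3, so it is at least $w(T-q+p)$, which tends to $wT>d$. It therefore takes the value $d$.

*Optimality.* Let $\mu$ be an equilibrium measure and $\nu\ne\mu$ an admissible measure. The function $V_\nu-V_\mu=\int\log|\cdot-y|\,d(\mu-\nu)(y)$ extends continuously to the Riemann sphere. It is subharmonic outside
$$\operatorname{supp}(\nu-\mu)_+\subset\operatorname{supp}\nu\cap\operatorname{supp}(\bar\nu-\mu),$$
and it is at most $F_\nu-F_\mu$ on this set. By the maximum principle, $F_\nu-V_\nu\ge F_\mu-V_\mu$ everywhere. So $\mu$ attains the infimum in (6), and Lemma 4.3 gives (12). □

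***Proof of Theorem 2.3.*** All the implied constants are numerical. Note that $|\log\delta|$, $T\delta$ and $\delta^2$ are $O(\mathcal E)$.

*Discretization.* Let $\nu$ be admissible, with distribution function $N$. Each cell $[x_k,x_{k+1}]$ has $\nu$-mass at most 1. Put
$$\mathcal Z=\{x_k:\lfloor N(x_{k+1})\rfloor>\lfloor N(x_k)\rfloor\}.$$
This set has $d$ points, and its counting function differs from $N$ by at most 1. The cell of a point of $\mathcal Z$ meets $\operatorname{supp}\nu$. The cell of any other design point meets $\operatorname{supp}(\bar\nu-\nu)$.

Let $\ell(x)=\log\max(|x|,\delta)$ and $W(x)=x^2/2-\sum_{z\in\mathcal Z}\ell(x-z)$. The variation of $y\mapsto\ell(x-y)$ on $[-T,T]$ is at most $2\log(2n+1)$. Moreover, $0\le\int(\ell(x-y)-\log|x-y|)\,d\nu(y)\le2$. An integration by parts thus gives
$$\sup_{\mathbb R}|W-V_\nu|=O(\log n).\tag{15}$$
Since the points of $\mathcal Z$ are $\delta$-separated, we also have
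$$|W'(x)-x|\le\frac2\delta\sum_{i=1}^{2n}\frac1i\quad\text{almost everywhere}.\tag{16}$$
In particular, $W$ varies by $O(\mathcal E)$ on each cell.

Let $X=T+\sqrt d+1$. For $|x|\ge X$, we have $\operatorname{sign}(x)V_\nu'(x)\ge|x|-d/(|x|-T)\ge1$. So $V_\nu$ attains its minimum at a point $x^*\in[-X,X]$, and
$$\int e^{-2V_\nu}\le(2X+1)e^{-2V_\nu(x^*)}.\tag{17}$$

For $z\in\mathcal Z$, define $P_z(x)=e^{-x^2/2}\prod_{z'\in\mathcal Z\setminus\{z\}}(x-z')$, which belongs to $S_d$. Then
$$|P_z(x)|\le\delta^{-1}e^{-W(x)},\quad\text{with equality at }x=z.\tag{18}$$

*Upper bound.* Let $t\in S_d$. By Lagrange interpolation, $t=\sum_zt(z)P_z/P_z(z)$. For $z\in\mathcal Z$, we have $|t(z)|\le\delta^{-1/2}\|t\|_n$ and $W(z)\le F_\nu+O(\mathcal E)$. Hence (15) and (18) give
$$|t(x)|\le\|t\|_n\exp\big(F_\nu-V_\nu(x)+O(\mathcal E)\big).$$
Using (17) and taking the infimum over $\nu$, we get $\log\Lambda_d\le J_d+O(\mathcal E)$.

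*Lower bound.* Now take for $\nu$ an equilibrium measure, with $\nu=\bar\nu$ if $d=2n$. Then $W\ge F_\nu-O(\mathcal E)$ at every design point outside $\mathcal Z$. The same inequality holds at some $z\in\mathcal Z$. Indeed, if $d<2n$, take $z$ adjacent to a design point outside $\mathcal Z$. If $d=2n$, take $z$ whose cell contains a point where $V_\nu=F_\nu$. Since $P_z$ vanishes on $\mathcal Z\setminus\{z\}$, (18) gives
$$\|P_z\|_n^2\le\exp(-2F_\nu+O(\mathcal E)).$$

Consider the interval of length $\delta$ that starts at $x^*$ and extends towards the origin (in either direction if $x^*=0$). On it $x^2\le(x^*)^2+\delta^2$, so that $W\le V_\nu(x^*)+O(\mathcal E)$ by (15) and (16). Half of this interval lies at distance at least $\delta/4$ from $\delta\mathbb Z$. On that half,
$$|P_z(x)|\ge\tfrac1{16}e^{-W(x)-\ell(x-z)},\qquad\ell(x-z)=O(\mathcal E).$$
So $\|P_z\|^2\ge\exp(-2V_\nu(x^*)-O(\mathcal E))$. Taking the ratio of the two bounds gives $\log\Lambda_d\ge J_d-O(\mathcal E)$. □

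***Proof of Corollary 2.5.***

*Part (ii).* By monotonicity, we may let $w\to\infty$ to prove the lower bound. Take $p=0$, $\bar q=T$ and $q^2=T^2-\zeta^2$, where $\zeta$ is the smaller root of $(T^2-\zeta^2)/2+w\zeta=d$. For $w$ large, (9) and (10) hold. Also $\zeta\to0$ and $w\zeta\to d-T^2/2$. For $x>T$ and $y=\sqrt{x^2-q^2}$, formula (11) gives
$$G(x)=\frac w2\log\frac{y+\zeta}{y-\zeta}-y\ge\frac{w\zeta}y-y.$$
Since $\operatorname{Re}G>0$ on $(q,T)$, (12) and Fatou's lemma yield
$$J_d\ge2\int_T^{\sqrt{d+T^2/2}}\Big(\frac{d-T^2/2}{\sqrt{x^2-T^2}}-\sqrt{x^2-T^2}\Big)dx=d\log\frac{2d(1+\tau)}{T^2}-d\tau.$$
This equals $d(\operatorname{artanh}\tau-\tau)$. It is at least $d\log(4d/(eT^2))$, because $\log(1+\tau)-\tau\ge\log2-1$.

For the upper bound, take $\nu$ uniform on $[-T,T]$. Then $F_\nu\le T^2/2+d(1-\log T)\le2d-d\log T$, while
$$V_\nu(x)\ge x^2/2-d\log(|x|+\sqrt{2d})\ge-\tfrac d2\log d-d.$$

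*Part (iii).* The functions $\mathbf K$ and $2\mathbf E-(1-k^2)\mathbf K$ are increasing, and their product ranges from $\pi^2/4$ to $\infty$. So $k$ is well defined. By monotonicity, it suffices to treat $T\ge q$.

Take $p=kq$ and $\bar q=q$. We have $\int_q^\infty dt/r=\mathbf K/q$ and $\int_0^pt^2dt/r=-q(\mathbf K-\mathbf E)$, so (9) and (10) hold. By Lemma 4.3, $J_d=-2\int_0^p\operatorname{Re}G>0$.

Formula (11) and formula (23) of Appendix A show that $rG'$ is real on the real line and bounded near $\pm p,\pm q$. By reflection, it is entire. Since $G(z)=-z+d/z+O(z^{-3})$ at infinity,
$$r(z)G'(z)=-\Big(z^2-\frac{p^2+q^2}2+d\Big).$$
An integration by parts gives
$$J_d=2\int_0^p\frac{x\,\big(x^2-(p^2+q^2)/2+d\big)}{|r(x)|}\,dx=-pq+d\log\frac{q+p}{q-p}.$$

*Part (i).* If $2d\le\min(T,\Omega)^2$, the triple $(0,\sqrt{2d},\sqrt{2d})$ satisfies (9) and (10), and gives $J_d=0$. Otherwise $J_d>0$ by (ii) or (iii).

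*Part (iv).* If $\min(T,\Omega)\le\sqrt d/2$, Lemma 4.2 gives $\Lambda_d\ge cd^{-2}(4/e)^d$. Otherwise $\mathcal E=O(\log n)$. Since $\min(T,\Omega)^2\le\pi n\le2d/(1+\eta)$, parts (ii) and (iii), with monotonicity and (7), give $J_d\ge cd$. We conclude by Theorem 2.3. □

### 4.2. Proofs of Section 3

***Proof of Proposition 3.1.*** The estimator $\widehat h_d$ has constant risk $\sigma_n^2\operatorname{tr}(\Psi_d^{-1})$ on $S_d$. Under the prior $\mathcal N(0,aI_d)$ on the coefficients of $h$, the Bayes risk is $\operatorname{tr}[(\Psi_d/\sigma_n^2+I_d/a)^{-1}]$. Let $a\to\infty$. □

Let $\chi_1,\dots,\chi_{2n}$ be the Gram-Schmidt orthonormalization of $\varphi_0,\dots,\varphi_{2n-1}$ for $\langle\cdot,\cdot\rangle_n$. By (2) and the Cauchy-Schwarz inequality,
$$\max_{j\le d}\|\chi_j\|^2\le\Lambda_d\le d\max_{j\le d}\|\chi_j\|^2.\tag{19}$$
Set $m_j=\langle h,\chi_j\rangle_n/\sigma_n$ and $Z_j=\langle y,\chi_j\rangle_n/\sigma_n=m_j+\xi_j$. The $\xi_j$ are independent and standard normal, and
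$$\widehat h_d=\sigma_n\sum_{j\le d}Z_j\chi_j,\qquad\widehat d=\arg\max_{1\le d\le d_{\max}}\sum_{j\le d}(Z_j^2-\kappa).$$

**Lemma 4.4.** *Under (**B1**), for all $h$, $\kappa>1$ and $2\le j\le d_{\max}$,*
$$\mathbb E\|\widehat h_{\widehat d}-h\|^2\ge c\,\sigma_n^2\,j^{-2}\|\chi_j\|^2\exp\big(-j\psi(\kappa)-m_j^2/2-|m_j|\sqrt{\kappa j}\big),$$
*where $c$ is a numerical constant.*

This lemma is also proved in Appendix A.

***Proof of Theorem 3.2.*** Let $d_0=\lfloor\min(T,\Omega)^2/4\rfloor$. By (**B2**), $d_0\asymp T^2$ and $\mathcal E=O(\log n)=o(d_0)$. By Theorem 2.1, $\Lambda_{d_0}\le2$ for $n$ large.

Let $d_1$ attain the minimum in $\mathcal R_n(h)$, and set
$$b=\sum_{j>d_1}m_j^2\le\|h-h_{d_1}\|_n^2/\sigma_n^2.$$
By (**B3**), $d_1+b=o(d_0)$. This is the only property of $d_1\le d_{\max}$ used in (20), (21) and (22) below. As $d_1\le d_0$, we have
$$\mathbb E\|\widehat h_{d_1}-h_{d_1}\|^2\le2\big(\|h-h_{d_1}\|_n^2+\sigma_n^2d_1\big).\tag{20}$$
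Hence $\mathbb E\|\widehat h_{d_1}-h\|^2\le2\mathcal R_n(h)$, and it remains to study $\widehat h_{\widehat d}-\widehat h_{d_1}$.

On $\{\widehat d\le d_1\}$, the definition of $\widehat d$ gives $\|\widehat h_{\widehat d}-\widehat h_{d_1}\|_n^2\le\kappa\sigma_n^2d_1$.

For $d=d_1+k$ with $k\ge1$, put $Q_d=\sum_{d_1<j\le d}Z_j^2$. Then $\|\widehat h_d-\widehat h_{d_1}\|_n^2=\sigma_n^2Q_d$ and $\{\widehat d=d\}\subset\{Q_d\ge\kappa k\}$. For some $b'\le b$,
$$\mathbb Ee^{\theta Q_d}=(1-2\theta)^{-k/2}e^{\theta b'/(1-2\theta)}.$$
Differentiating at $\theta=(1-1/\kappa)/2$, we obtain
$$\mathbb E[Q_d\mathbb 1_{Q_d\ge\kappa k}]\le e^{-\theta\kappa k}\,\mathbb E[Q_de^{\theta Q_d}]\le(\kappa k+\kappa^2b)\,e^{-k\psi(\kappa)+\kappa b/2}.$$
By (7), (8) and (13), $\log\Lambda_d\le d\,\psi(\kappa_n^*)+O(\log n)$. Since $\psi(\kappa)\le\kappa/2$, it follows that, uniformly in $d_1<d\le d_{\max}$,
$$\mathbb E\big[\|\widehat h_d-\widehat h_{d_1}\|^2\mathbb 1_{\widehat d=d}\big]\le\sigma_n^2\exp\big\{d\big(\psi(\kappa_n^*)-\psi(\kappa)\big)+o(\kappa d_0)\big\}.\tag{21}$$

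We also note that $\psi(x)/x$ increases on $[1,\infty)$. Therefore, if $x\ge1$ and $x'\ge(1+\eta)x$, then
$$\psi(x')-\psi(x)\ge\frac{\eta}{1+\eta}\psi(x')\ge c_\eta x',$$
where $c_\eta>0$ depends only on $\eta$.

*Proof of part (i).* Here $\psi(\kappa)-\psi(\kappa_n^*)\ge c_\eta\kappa$. For $n$ large and $d>d_0$, the right-hand side of (21) is thus at most $\sigma_n^2e^{-c_\eta d/2}$. So the event $\{\widehat d>d_0\}$ contributes $o(\sigma_n^2)$.

Let $\rho=(1+\eta)^{1/3}$ and $U=\max_{d\ge d_1}\sum_{d_1<j\le d}(\xi_j^2-\rho)$. The Chernoff bound and a union bound show that each moment of $U$ is bounded in terms of $\eta$. Suppose that $\widehat d=d_1+k$ with $k\ge1$. Then $\rho^3k\le\kappa k\le Q_{\widehat d}$, and therefore
$$Q_{\widehat d}\le\rho\sum_{d_1<j\le\widehat d}\xi_j^2+\frac{\rho b}{\rho-1}\le\rho U+\frac{Q_{\widehat d}}\rho+\frac{\rho b}{\rho-1}.$$
This gives $Q_{\widehat d}\le C(U+b)$. So, in all cases,
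$$\widehat d\le d_1+C(U+b)/\kappa,\qquad\|\widehat h_{\widehat d}-\widehat h_{d_1}\|_n^2\le C\sigma_n^2(\kappa d_1+U+b).\tag{22}$$
On $\{\widehat d\le d_0\}$ we use $\Lambda_{d_0}\le2$. Altogether,
$$\mathbb E\|\widehat h_{\widehat d}-\widehat h_{d_1}\|^2\le C\sigma_n^2(\kappa d_1+b)\le C\kappa\,\mathcal R_n(h).$$

*Proof of part (ii).* Since $\kappa_n^*>1$, Corollary 2.5(i) gives $d_{\max}>d_0$, so $d_{\max}/\log n\to\infty$. Put
$$\Delta=d_{\max}\big(\psi(\kappa_n^*)-\psi(\kappa)\big)\ge c_\eta\kappa\,d_{\max}.$$
Summing (21) over $d$, and using (20) and the bound on $\{\widehat d\le d_1\}$, we see that the risk is at most $e^{\Delta+o(\Delta)}$.

For the lower bound, (19) and Theorem 2.3 provide $j\le d_{\max}$ such that
$$\log\|\chi_j\|^2\ge d_{\max}\psi(\kappa_n^*)-O(\log n).$$
The right-hand side tends to infinity, so $j>d_0\ge d_1$ by (19). Hence $m_j^2\le b=o(d_{\max})$. Lemma 4.4 then shows that the risk is at least $e^{\Delta-o(\Delta)}$. □

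***Proof of Proposition 3.3.*** The first row follows from Corollary 2.5(ii), since $\psi(\kappa)\sim\kappa/2$ as $\kappa\to\infty$. The next two rows follow from (7) and Corollary 2.5(i), with $\Omega=\pi\sqrt n/t$.

For $d=2n$, we have $V_{\bar\nu}(Ty)=T^2y^2/2-d\,\vartheta(y)+\text{const}$, where
$$\vartheta(y)=\tfrac12\big[(1+y)\log|1+y|+(1-y)\log|1-y|\big].$$
Bound $F_{\bar\nu}$ from below by the value at $y=0.85$. Bound $\min V_{\bar\nu}$ from above by the average of the values at $y=1.1$ and $y=0$, with weights $a=(0.85/1.1)^2$ and $1-a$. The terms in $T^2$ cancel, and
$$\frac{J_{2n}}{2n}\ge2\big(a\,\vartheta(1.1)-\vartheta(0.85)\big)>2(0.597\times0.894-0.427)>0.21>\psi(2.2).\qquad\square$$

***Proof of Proposition 3.4.*** By Theorem 2.3, Corollary 2.5(ii) and (19), some $j\le n$ satisfies $\log\|\chi_j\|^2\ge n\log n-O(n)$. We have $j\ge2$, because $\|\chi_1\|^2\le\sqrt\pi/\delta$. Moreover $m_j^2\le\|h\|_n^2/\sigma_n^2=O(n)$ and $\psi(\kappa)\le(1-\eta/2)\log n$. By Lemma 4.4, the logarithm of the risk is at least $\frac\eta2n\log n-O(n\sqrt{\log n})$. □

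***Proof of Corollary 3.5.*** Let $\alpha=s+\gamma$. Comparing $t(x_k)^2$ with the mean of $t^2$ on its cell gives $\|t\|_n^2\le\|t\|^2+2\delta\|t\|\|t'\|$. Also $\|t'\|^2\le\sum_j(2j+1)\langle t,\varphi_j\rangle^2$. Since $\alpha\ge1$ and $\delta\sqrt n=O(1)$, we get $\|h-h_d\|_n^2\le Cd^{-\alpha}$ for $d\le n$.

Take $d_1=\lceil(\kappa\sigma_n^2)^{-1/(\alpha+1)}\rceil$, so that $b\le C\kappa d_1$. By Proposition 3.3, $\kappa=O(\log n)$. As $\omega>1/(2\alpha+3)$, we obtain $\kappa d_1=o(T^2)$. Thus (**B3**) holds and $d_1+b=o(d_0)$.

If $a<1$, we apply Theorem 3.2(ii), since $\|\widehat f_{(\widehat d)}-f\|^2\ge c_1'\|\widehat h_{\widehat d}-h\|^2$.

If $a>1$, then (**A3**) and inequality (25) of Appendix B give
$$\|\widehat f_{(\widehat d)}-f\|^2\le C\Big(d_1^{-s}+d_1^\gamma\|\widehat h_{d_1}-h_{d_1}\|^2+\max(d_1,\widehat d)^\gamma\|\widehat h_{\widehat d}-\widehat h_{d_1}\|^2\Big).$$
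We bound the second term by (20). For the third, we use (22) on $\{\widehat d\le d_0\}$, which gives $\widehat d\le C(d_1+U)$, and (21) on $\{\widehat d>d_0\}$. The expectation is at most $C(d_1^{-s}+\kappa\sigma_n^2d_1^{\gamma+1})$, which is the announced rate. □

## Appendix A. Proof of technical Lemmas

***Proof of Lemma 4.1.*** Let $z_j=\sqrt{2j+1}$. For bounded $y$, we have $z_{j(y)}=\sqrt{2d}-\epsilon_d(y+o(1))$. The convergence then follows from the Plancherel-Rotach formula (Appendix B).

On $[z_j,\infty)$, the differential equation of $\varphi_j$ shows that $\varphi_j^2$ is convex, hence nonincreasing. It also shows that $(\varphi_j')^2-(x^2-z_j^2)\varphi_j^2$ decreases to 0, hence is nonnegative. So $|\varphi_j|'\le-\sqrt{x^2-z_j^2}\,|\varphi_j|$ there. We integrate this inequality over the second half of $[z_j,X]$ and use the bound on $\|\varphi_j\|_\infty$. For $X\ge0$, this gives
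$$|\varphi_j(X)|\le C(j+1)^{-1/12}e^{-\Theta},\qquad\Theta=\tfrac14X^{1/2}(X-z_j)_+^{3/2}.$$

Take $j=j(y)\ge0$ and $X=\sqrt{2d}+\epsilon_dx\ge\frac34\sqrt{2d}$. We have
$$\sqrt{2d}-z_j\ge\frac{2d-2j-1}{2\sqrt{2d}}\ge\epsilon_d(y-1),$$
so that $\Theta\ge c(x+y-1)_+^{3/2}$ and $e^{-\Theta/2}\le Ce^{-x-y}$. It remains to check that $(d/(j+1))^{1/12}e^{-\Theta/2}$ is bounded. This is clear if $j\ge d/4$. If $j<d/4$ and $d$ is large, then $z_j\le0.6\sqrt{2d}$, so $\Theta\ge cd$. □

***Proof of Lemma 4.2.*** If $m=T$, take $t(x)=x^{d-1}e^{-x^2/2}$. Then $\|t\|^2=\Gamma(d-1/2)\ge d^{-3/2}d!$ and $\|t\|_n^2\le2T^{2d-1}$.

If $m=\Omega$, take $t(x)=P(\Omega x)e^{-x^2/2}$, where $P$ is the Taylor polynomial of order $d-1$ of the sine. Since $\sin(\Omega x_k)=0$, we have $|P(\Omega x_k)|\le|\Omega x_k|^d/d!$. As $x^{2d+2}e^{-x^2}\le(d+1)!$, this gives
$$\|t\|_n^2\le\delta\sum_{k\ne0}\frac{\Omega^{2d}(d+1)!}{d!^2\,k^2\delta^2}=\frac{\pi(d+1)\Omega^{2d+1}}{3\,d!}.$$
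On $[0,d^{-1/2}]$ we have $\Omega x\le1$, so $P(\Omega x)\ge5\Omega x/6$. Hence $\|t\|^2\ge c\,\Omega^2d^{-3/2}$. □

***Proof of Lemma 4.3.*** Let $\operatorname{Im}z>0$. Integrate $\zeta^2/(r(\zeta)(\zeta^2-z^2))$ along the boundary of the upper half-plane. On $\pm(p,q)$ we have $r(x+i0)=i\operatorname{sign}(x)|r(x)|$, so the contributions of these two intervals cancel. The residue at $z$ gives
$$\int_{(0,p)\cup(q,\infty)}\frac{t^2\,dt}{r(t)(t^2-z^2)}=\frac{i\pi z}{2r(z)}.$$
We obtain a second expression of $G$:
$$G(z)=-i\Omega+\frac{r(z)}zH(z),\qquad H(z)=w\int_{\bar q}^\infty\frac{t^2\,dt}{r(t)(t^2-z^2)}-1.\tag{23}$$
The function $H$ is even, analytic near $(-\bar q,\bar q)$ and strictly increasing on $[0,\bar q)$. By (9), $H(0)\ge0$, and $H(0)=0$ if $p>0$. Hence $H>0$ on $(0,\bar q)$, and $G$ has no pole at 0.

By (11) and (23), $G$ extends continuously to the real line, except at $\pm\bar q$ when $\bar q>q$. There it has logarithmic singularities, and its imaginary part stays bounded. Its boundary values for $x>0$ are as follows.

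- On $S$, (23) gives $\operatorname{Im}G=-\Omega$, and $\operatorname{Re}G$ has the sign of $r$.
- On $(p,q)$, $\operatorname{Re}G=0$. Formula (23) gives $\operatorname{Im}G>-\Omega$. Formula (11) gives $\operatorname{Im}G<0$, because $r(t)(t^2-x^2)>0$ for $t\in S$.
- On $(\bar q,\infty)$, $G$ is real. If $\bar q=q$, then $S=(0,p)$ and the bracket in (11) is positive, so $G<0$.

For $x<0$ we use $G(-\bar z)=-\overline{G(z)}$. So $-\operatorname{Im}G/\pi$ is the density of an even measure $\mu$ with $0\le\mu\le\bar\nu$ and support $[-\bar q,\bar q]$.

By (10) and (11), $G(z)+z=d/z+O(z^{-3})$ at infinity. The bounded harmonic function $\operatorname{Im}(G(z)+z)$ is the Poisson integral of its boundary values. It follows that
$$G(z)+z=\int\frac{d\mu(y)}{z-y}.$$
Thus $\mu$ has mass $d$ and $V_\mu'=-\operatorname{Re}G$.

The signs above show that $V_\mu$ is constant on $[p,q]$, and that this constant is its maximum $F_\mu$ on $[0,\bar q]$. If $\bar q=T$, the support of $\bar\nu-\mu$ is $\pm[p,q]$. Otherwise $\bar q=q$, this support is $\pm[p,T]$, and $V_\mu$ increases on $[q,T]$. In both cases $\mu$ is an equilibrium measure. □

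***Proof of Lemma 4.4.*** The index $\widehat d$ depends only on $(|Z_i|)_i$. Conditionally on these variables, the $Z_i$ are independent, with variances $Z_i^2/\cosh^2(m_iZ_i)$. The risk is at least the expected conditional variance of $\widehat h_{\widehat d}$, so
$$\mathbb E\|\widehat h_{\widehat d}-h\|^2\ge\sigma_n^2\|\chi_j\|^2\,\mathbb E\Big[\frac{Z_j^2}{\cosh^2(m_jZ_j)}\mathbb 1_{\widehat d\ge j}\Big].$$

The event $\{\widehat d\ge j\}$ contains
$$A(Z)=\Big\{\sum_{i=l}^j(Z_i^2-\kappa)>0\ \text{ for all }l=2,\dots,j\Big\}.$$
This event is increasing in each $|Z_i|$, and $|Z_i|$ is stochastically larger than $|\xi_i|$. So we may replace $Z_i$ by $\xi_i$ for $i<j$. The law of $|Z_j|$ has density $e^{-m_j^2/2}\cosh(m_jx)$ with respect to that of $|\xi_j|$. The last expectation is therefore at least
$$e^{-m_j^2/2}\,\mathbb E\big[\xi_j^2e^{-|m_j\xi_j|}\mathbb 1_{A(\xi)}\big].$$

Let $k=j-1$ and $A'=\{\kappa k<\sum_{i=2}^j\xi_i^2\le\kappa k+1\}$. The chi-square density and the bound $\Gamma(k/2)\le C(k/(2e))^{k/2}$ give
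$$\mathbb P(A')\ge c\,(\kappa k)^{-1}e^{-k\psi(\kappa)}.$$
A finite sequence with positive sum has a cyclic shift whose partial sums are all positive: start just after the last minimum of the partial sums. We apply this to $(\xi_j^2-\kappa,\dots,\xi_2^2-\kappa)$. By exchangeability, $\mathbb P(A(\xi)\cap A')\ge\mathbb P(A')/k$. On $A(\xi)\cap A'$ we have $\kappa<\xi_j^2\le\kappa j$, and the result follows. □

## Appendix B. Some known results

**Hermite functions** (Szegő (1959), Chapters 5 and 8). We have $\varphi_j''=(x^2-2j-1)\varphi_j$ and $\|\varphi_j\|_\infty\le C(j+1)^{-1/12}$. The Plancherel-Rotach formula (Theorem 8.22.9 there) gives, uniformly for bounded $x$,
$$2^{-1/4}j^{1/12}\varphi_j\big(\sqrt{2j+1}+2^{-1/2}j^{-1/6}x\big)\to\mathrm{Ai}(x).$$

**Airy function** (see, for instance, Nguyen and Remenik (2017), Section 1.5). The map $\mathcal A\phi(x)=\int_0^\infty\mathrm{Ai}(x+y)\phi(y)dy$ is an isometry from $\mathbb L^2(\mathbb R^+)$ into $\mathbb L^2(\mathbb R)$, and
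$$\int_{\mathbb R}\mathrm{Ai}(a+x)\mathrm{Ai}(b-x)\,dx=2^{-1/3}\mathrm{Ai}\big(2^{-1/3}(a+b)\big).\tag{24}$$
The operator $B_u$ is Hilbert-Schmidt, depends continuously on $u$, and tends to 0 as $u\to+\infty$. Moreover,
$$\beta(u)^2=\max_{\|\phi\|=1}\int_u^\infty(\mathcal A\phi)^2.$$
For $\|\phi\|=1$, the function $\mathcal A\phi$ is entire and has norm 1. Hence $\beta$ is strictly decreasing and tends to 1 at $-\infty$.

**Sobolev embedding** (Bongioanni and Torrea (2006)). For $\gamma\ge0$,
$$\int(1+u^2)^\gamma|t^*(u)|^2du\le C_\gamma\sum_{j\ge0}(j+1)^\gamma\langle t,\varphi_j\rangle^2.\tag{25}$$
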